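# Under ETH, Ancestral Maximum Likelihood is Harder than Both Parsimony and Numerical Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Ancestral maximum likelihood (AML) is usually placed between maximum parsimony (MP) and maximum likelihood (ML). All three problems are NP-hard, which does not tell us whether one takes longer to solve than another. We show that, in the two-state symmetric model and under the Exponential Time Hypothesis (ETH), the problem in the middle is the hardest on long alignments.

For $n$ sequences of length $k$, MP can be solved in time $2^{O(n\log n)}k^{O(1)}$. We obtain the same bound for ML, up to an additive error of $1/k$ in the total log-likelihood. AML can be solved exactly in time $2^{O(n^2)}k^{O(1)}$, and under ETH it cannot be solved in time $2^{o(n^2)}k^{O(1)}$. The lower bound holds even if we ask only for a binary topology and allow an additive error of $k^{1-\delta}$, for any fixed $\delta\in(0,1)$.

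We also give a separation that needs only $\mathrm P\ne\mathrm{NP}$. On an easily recognized class of nearly homoplasy-free alignments, MP and high-precision ML take polynomial time, while computing the optimal AML score is NP-hard.

## 1 Introduction

### 1.1 Background

Parsimony explains each site of an alignment by one history and counts the changes. Likelihood [11] fits a probability of change to each edge and sums over all histories. Ancestral likelihood [3] fits the probabilities but keeps one history per site.

Addario-Berry *et al.* [1] proved that AML is NP-hard. They were motivated by the experience that likelihood computations are slower than parsimony computations, although only MP was then known to be NP-hard [13]. The hardness of ML followed [4, 20]. These results put the three criteria in one class and do not compare them. AML has continued to be regarded as somewhat simpler than ML [18]. We ask whether any of the three is *provably* harder than another. We know of no earlier treatment of this question.

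Most later algorithmic work on AML concerns approximation ratios. Elias and Tuller [9] gave an approximation scheme for a given binary tree. Alon *et al.* [2] and Hauptmann and Lamp [16] solved instances with a bounded number of taxa exactly and used them in Steiner tree algorithms. The latter authors also proved a constant inapproximability bound. A recent account is given by Foroughmand-Araabi and Goliaei [12]. As for running time, the reduction of [1] spends a taxon on every edge of a graph, so it cannot give a lower bound beyond $2^{\Omega(n)}$.

In this paper we determine, under ETH, the order of the exponent for two-state AML. It is $n\log k$ for sequence lengths between a sufficiently large polynomial and $2^{O(n)}$, and it is $n^2$ for unrestricted lengths (Theorems 1 and 2). For MP, and for ML with additive error $1/k$, the exponent is $O(n\log n)$ throughout, apart from a factor polynomial in $k$. Theorem 3 gives a class of alignments on which MP and high-precision ML are polynomial while the AML score is NP-hard.

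In [1], the strict concavity of entropy is the obstacle to reusing the parsimony proof. Here it is the source of the hardness. We build sites with two equally parsimonious histories. MP may take either one, and ML adds their probabilities. AML has to choose, and concavity couples the choices through a convex quadratic function of low rank.

Maximizing such functions was recently shown to be W[1]-hard in the rank [7, 8], following related work on zonotopes [14]. We need a version with $\pm1$ vectors and small coefficients, and we prove it directly. A second-order expansion is also used in [12] to encode Clique in ML on a given tree, with at least one taxon per vertex of the graph. Our reduction encodes the search for an $s$-clique among $N$ vertices with $O(s+\log N)$ taxa.

### 1.2 Definitions

An *alignment* consists of $n\ge4$ binary sequences of length $k\ge3$. Its columns are *sites*. The *pattern* of a site is the column up to complementation. A *tree* is an unrooted binary tree whose leaves are the taxa, so it has $2n-3$ edges. Each edge determines a pattern, its *split*. Two leaves with a common neighbour form a *cherry*.

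Given a site, assign states to the internal vertices. The set $F$ of edges whose ends differ is a *history* of the site, and its members are *changes*. Every set of edges is a history of exactly one pattern. For edge probabilities $p_e\in[0,1/2]$, put
$$\Pr\nolimits_p(F)=\prod_{e\in F}p_e\prod_{e\notin F}(1-p_e).$$
We omit the constant contributed by the uniform root state. Unresolved trees are covered by allowing $p_e=0$. Each of the following problems takes an alignment as input.

> **Maximum Parsimony**
> **Goal:** Find a tree and a history $F_j$ for each site $j$ that minimize $\sum_j|F_j|$.

> **Maximum Likelihood**
> **Goal:** Find a tree and probabilities $p$ that minimize the *loss* $-\sum_j\ln\sum_F\Pr_p(F)$, where $F$ ranges over the histories of site $j$.

> **Ancestral Maximum Likelihood**
> **Goal:** Find a tree, probabilities $p$ and histories $F_j$ that minimize the *cost* $-\sum_j\ln\Pr_p(F_j)$.

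Let $d_e$ be the number of histories $F_j$ that contain $e$. As in [1], optimizing over $p$ turns the cost into
$$\sum_e f(d_e),\qquad f(d)=k\,H\big(\min\{d/k,1/2\}\big),\tag{1}$$
where $H$ is the binary entropy in natural logarithms. The function $f$ is concave and nondecreasing. We write $\operatorname{cost}(T)$ for the least cost on the tree $T$, and $\mathrm{OPT}$ for its minimum over $T$. All errors are additive.

For fixed $p$ the sites are optimized independently. Hence every tree has an optimal solution in which sites with equal patterns have equal histories [18]. For the same reason, repeating every site $P$ times multiplies $\operatorname{cost}(T)$ by $P$.

We use ETH only through the following consequence [17]: 3-colourability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$.

## 2 A Lower Bound for Ancestral Likelihood

The reduction has three steps. We encode Clique in a quadratic function, realize that function as an entropy cost, and finally make the topology reveal the answer.

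The first step labels vertices by numbers with distinct pairwise sums, a standard device also used in [14]. For a binary vector $y$, let $|y|$ be its number of ones.

**Lemma 1:** Given a graph $G$ on $\{1,\dots,N\}$ and an integer $2\le s\le N$, we can compute in polynomial time vectors $v_1,\dots,v_K\in\{\pm1\}^m$ and positive integers $A,c_1,\dots,c_K$, with $m\le2s$ and $K,A,c_j\le N^{O(1)}$, such that
$$Q(y)=A\Big\|\sum_jy_jv_j\Big\|^2-\sum_jc_jy_j,\qquad y\in\{0,1\}^K,$$
has the following properties.

1. If $G$ has an $s$-clique, then $Q(y)\ge1$ for some $y$.
2. If $y\ne0$ and $Q(y)\ge0$, then $G$ has an $s$-clique and $|y|\ge2$.

**Proof:** Let $m$ be the least power of two greater than $s$, and number the coordinates $0,\dots,m-1$. For $I\subseteq\{1,\dots,s\}$ with $|I|\le2$, let $r_I$ be $-1$ on $I$ and $+1$ elsewhere. Take the Sylvester–Hadamard matrix of order $m$, whose first row and column are all ones. Multiply each $r_I$ coordinatewise by each row of this matrix, and list the results as the rows of a matrix $V$.

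Let $M\ge16$ be the number of rows. Then $V^{\mathsf T}V$ is $M$ times the identity, and column $0$ of $V$ is all ones. The row obtained from $r_I$ and the all-ones row will be called row $I$.

Put $\sigma(u)=u+2Nu^2\le3N^3$ and $B=12sN^3$. The sum $\sigma(u)+\sigma(u')$ determines $u+u'$ and $u^2+u'^2$, and hence the unordered pair $u,u'$. Give each row $\rho$ a set $X_\rho$ of allowed values:
$$X_\emptyset=\{B\},\qquad X_{\{i\}}=\{B-2\sigma(u):1\le u\le N\},$$
$$X_{\{i,i'\}}=\{B-2\sigma(u)-2\sigma(u'):uu'\in E(G)\},$$
and $X_\rho=\{1,\dots,B\}$ for all other rows. For $0\le x\le B$, define the penalty
$$\pi_\rho(x)=\begin{cases}0&x=0,\\-M&\rho=\emptyset,\ x=B,\\1&\rho\ne\emptyset,\ x\in X_\rho,\\M+1&\text{otherwise.}\end{cases}$$

Let $A=2M$ and $q_\rho(x)=AMx^2+\pi_\rho(x)$. We have $q_\rho(1)>q_\rho(0)=0$, and the second differences of $q_\rho$ are at least $4M^2-4M-2>0$. So its increments are positive and increasing. For each pair $j=(\rho,x)$ with $1\le x\le B$, let $v_j$ be row $\rho$ and let $c_j=q_\rho(x)-q_\rho(x-1)$.

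Suppose that $y$ selects $t_\rho$ copies of row $\rho$. The first copies are the cheapest, so
$$Q(y)\le-A\big(M\|t\|^2-\|V^{\mathsf T}t\|^2\big)-\sum_\rho\pi_\rho(t_\rho),$$
with equality if the first copies are selected. The quantity in parentheses is a nonnegative integer. It vanishes exactly when $t$ is in the column space of $V$.

Let $u_1,\dots,u_s$ be a clique. Put $a_i=\sigma(u_i)$ for $1\le i\le s$, put $a_i=0$ for $i>s$, and put $a_0=B-\sum_{i\ge1}a_i$. Every entry of $t=Va$ lies in $[B/2,B]$ and is allowed. Selecting the first copies gives $Q=M-(M-1)=1$.

Conversely, let $y\ne0$ and $Q(y)\ge0$. The penalties total at least $-M>-A$, so $t$ is in the column space and the penalties total at most $0$. Since $t\ne0$, this forces $t_\emptyset=B$, which gives $|y|\ge2$. It also forces every nonzero $t_\rho$ to be allowed.

From $r_{\{i\}}+r_{\{i'\}}=r_\emptyset+r_{\{i,i'\}}$ we get
$$t_{\{i\}}+t_{\{i'\}}=B+t_{\{i,i'\}}.$$
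Both terms on the left are less than $B$, so both are nonzero. They therefore exceed $B/2$, and $t_{\{i,i'\}}$ is nonzero too. Write $t_{\{i\}}=B-2\sigma(u_i)$. Then $B-2\sigma(u_i)-2\sigma(u_{i'})\in X_{\{i,i'\}}$, so $u_iu_{i'}$ is an edge for all $i\ne i'$. ■

We now lengthen the vectors so that they carry the numbers $c_j$ as well. Let $R$ be least such that all $c_j<2^R$. The vector $g_j\in\{\pm1\}^{m+R+1}$ has the following coordinates.

- There are $m$ *soft* coordinates, which contain $v_j$.
- There are $R$ *digit* coordinates. The one for bit $h$ is $+1$ exactly when that bit of $c_j$ is $1$. Its weight $\omega$ is $2^h$.
- There is one *counter* coordinate $*$, which is always $+1$. Its weight is $\omega_*=2^R-1$.

The digits and the counter are called *stiff*. With $Z=Z(y)=\sum_jy_jg_j$, we have
$$|Z_i|\le K,\qquad Z_*=|y|,\qquad\sum_{i\text{ stiff}}\omega_iZ_i=2\sum_jc_jy_j.\tag{2}$$

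Choose a multiple $U\le N^{O(1)}$ of $4A$ with $U\ge\max\{1000,K,2^R,2(m+R+2)\}$. Put
$$(L_i,b_i)=\begin{cases}(U^{20},\,0)&i\text{ soft},\\(U^{25},\,U^5\omega_i/(4A))&i\text{ stiff}.\end{cases}$$

**Definition 1:** The *basic alignment* has two taxa $i^+,i^-$ for every coordinate $i$. Let $T_0$ be any tree in which all these pairs are cherries. The pendant edges of a pair are *twins*, and the internal edges of $T_0$ form the *backbone*. There are three kinds of sites.

- For each $j$ there is an *active* site. At this site $(i^+,i^-)$ has states $(0,1)$ if $g_{ji}=+1$, and $(1,0)$ otherwise. Let $o_i^\pm$ be the number of active sites at which $i^\pm$ has state $1$.
- For each edge $e$ of $T_0$ there are $\ell_e$ *frame* sites, whose pattern is the split of $e$. On the backbone, $\ell_e=U^{20}$. On the pendant edge of $i^\pm$, $\ell_e=L_i\mp b_i-o_i^\pm$.
- Constant sites, all zero, bring the length to $k=U^{100}$.

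Padding with constant sites to bring likelihood close to parsimony goes back to Tuffley and Steel [21].

**Definition 2:** The *extended alignment* is obtained by replacing the taxon $*^+$ with three copies $\alpha,\beta,\gamma$ and then replacing some constant sites with the following.

- There are $\ell_\alpha,\ell_\beta,\ell_\gamma$ further frame sites that separate $\alpha,\beta,\gamma$, respectively, from all other taxa. Here $\ell_\alpha=\ell_\gamma=L_*-b_*+1$ and $\ell_\beta=U^{20}$.
- There are two *probe* sites, which separate $\{\alpha,\beta\}$ and $\{\alpha,\gamma\}$, respectively, from all other taxa.

The former pendant edge of $*^+$ is now called the *stem*, and it still counts as a twin. Exactly three trees contain all frame splits of the extended alignment. We call them $T_{\alpha\beta},T_{\alpha\gamma},T_{\beta\gamma}$, after their new cherry.

Both alignments have at most $U$ taxa and at most $U^{27}$ nonconstant sites, and $U^{19}\le\ell_e\le2U^{25}$. Write $w=\ln U$, and let $\partial(d)=f(d+1)-f(d)$ be the price of one more change on an edge. For $0<x<k/2$,
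$$f(x)\le x\ln\frac kx+x,\qquad f'(x)=\ln\frac{k-x}x,\qquad f''(x)=-\frac1x-\frac1{k-x}.$$
With concavity, these give
$$\begin{aligned}72w\le\partial(d)&\le101w&&\text{for }0\le d\le U^{27},\\ \partial(d)\le f(d)/d&\le82w&&\text{for }U^{19}\le d\le U^{27}.\end{aligned}\tag{3}$$

For $y\in\{0,1\}^K$, the *plain solution* $y$ is defined as follows. Constant sites have no changes, and each frame site changes only on its own edge. At active site $j$, all backbone vertices have state $y_j$, and there is no change beyond the stem.

Let $C(y)$ be the cost of this solution, with any changes at probe sites left out. Its twin edges for coordinate $i$ carry $L_i\pm(Z_i-b_i)$ changes. The counts on all other edges are independent of $y$.

**Lemma 2:** If $Q(y)\ge1$, then $C(y)\le C(0)-3U^{-21}$. If $Q(y)\le-1$, then $C(y)\ge C(0)+3U^{-21}$.

**Proof:** Let $z=Z_i-b_i$. For some $\xi$ within $|z|$ of $L_i$,
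$$f(L_i+z)+f(L_i-z)-2f(L_i)=z^2f''(\xi).$$
We have $|z|\le U$ for soft coordinates and $|z|\le U^6$ for stiff ones. In both cases the right side differs from $-z^2/L_i$ by at most $2|z|^3/L_i^2+2z^2/k\le4U^{-32}$.

There are at most $U/2$ coordinates. Thus, up to an error of $4U^{-11}$, the quantity $U^{20}(C(0)-C(y))$ equals
$$\sum_{i\text{ soft}}Z_i^2-\frac1{2A}\sum_{i\text{ stiff}}\omega_iZ_i+U^{-5}\sum_{i\text{ stiff}}Z_i^2.$$
By (2), the first two terms sum to $Q(y)/A$, and the last lies in $[0,U^{-2}/2]$. The claim follows because $1/A\ge4/U$. ■

The next lemma shows that AML gains nothing from its freedom to choose other trees and histories.

**Lemma 3:** In either alignment, a tree that lacks a frame split has cost at least $\mathrm{OPT}+1$. A tree that contains all frame splits has an optimal solution that is plain outside the probe sites.

**Proof:** On any tree, take an optimal solution in which equal patterns have equal histories. Since $f$ is nondecreasing, we may give the constant sites empty histories. Then all $d_e\le U^{27}$.

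Call a frame split *broken* if its history has at least two changes. A split missing from the tree must be broken. We compute the cost by starting with the unbroken frame sites and adding all other changes one at a time. By (3), it is at least
$$\sum_{e\text{ unbroken}}f(\ell_e)+144w\sum_{e\text{ broken}}\ell_e\ \ge\ \sum_ef(\ell_e)+62w\sum_{e\text{ broken}}\ell_e.$$
On the other hand, every tree that contains all frame splits has cost at most
$$\sum_ef(\ell_e)+101w\cdot2n(K+2)\le\sum_ef(\ell_e)+wU^3.$$
Since $\ell_e\ge U^{19}$, this proves the first claim. It also shows that no split is broken when the tree contains them all. We assume this from now on.

Suppose that an active site has a change beyond the stem. It then has at least two there, because $\alpha,\beta,\gamma$ have the same state. Giving that state to both internal vertices beyond the stem removes these changes and adds at most one, on the stem. This saves at least $144w-82w$, a contradiction.

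Each active site therefore changes on exactly one edge of each pair of twins. In particular, both twins of coordinate $i$ have counts within $U^6$ of $L_i$. The formula for $f''$ shows that moving one change from an edge to its twin costs at most $U^{-12}$.

Suppose finally that an active site has a change on the backbone. Giving all backbone vertices state $0$ saves at least $72w$ there, and costs at most $U\cdot U^{-12}$ on the twins. This is again a contradiction, so the solution is plain. ■

For the basic alignment we conclude that $T_0$ is the unique optimal tree and that $\mathrm{OPT}=\min_yC(y)$. In the extended alignment, the probes force one extra change onto either the pendant edge of $\alpha$ or the stem. Concavity favours the longer of these edges, and the length of the stem records $|y|$.

**Lemma 4:** For the extended alignment, the optimal tree is $T_{\alpha\gamma}$ if $G$ has an $s$-clique, and $T_{\alpha\beta}$ otherwise. Every other tree has cost at least $\mathrm{OPT}+U^{-26}$.

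**Proof:** By Lemma 3, we need only consider plain solutions on the three trees, together with histories for the probes.

Consider $T_{\alpha\beta}$. The probe $\{\alpha,\beta\}$ uses its one-change history, since $101w<144w$. The probe $\{\alpha,\gamma\}$ needs at least two changes. It has exactly two histories with two changes: the pendant edges of $\alpha$ and $\gamma$, or the stem and the pendant edge of $\beta$. Longer histories are excluded, since $164w<216w$.

On the stem and on the pendant edges of $\alpha$ and $\gamma$, the price of a change is within $1$ of $75w$. On the pendant edge of $\beta$ it is within $1$ of $80w$. So the first history is used.

The same argument applies to $T_{\alpha\gamma}$. There the probe $\{\alpha,\beta\}$ uses the stem and the pendant edge of $\gamma$. Before that change is added, the stem carries $\ell_\alpha-1+|y|$ changes. Hence
$$\begin{aligned}\operatorname{cost}(T_{\alpha\beta})&=f(1)+\partial(\ell_\gamma)+\min_y\big[C(y)+\partial(\ell_\alpha)\big],\\ \operatorname{cost}(T_{\alpha\gamma})&=f(1)+\partial(\ell_\gamma)+\min_y\big[C(y)+\partial(\ell_\alpha-1+|y|)\big].\end{aligned}$$
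Both are at most $\min C+265w$. On $T_{\beta\gamma}$ each probe needs two changes, so that tree costs at least $\min C+288w$.

For $d$ within $U^6$ of $U^{25}$, the formula for $f''$ gives
$$U^{-26}\le\partial(d)-\partial(d+1)\le4U^{-25}.$$

Suppose that $G$ has an $s$-clique, and let $y$ minimize $C$. By Lemmas 1 and 2, $y\ne0$ and $Q(y)\ge0$, so $|y|\ge2$. Thus $T_{\alpha\gamma}$ is cheaper than $T_{\alpha\beta}$ by at least $U^{-26}$.

Suppose that it has none. Then $Q(y)\le-1$ for all $y\ne0$, so the first minimum is attained at $y=0$. The second bracket exceeds that minimum by at least $U^{-26}$ when $y=0$, and by at least $3U^{-21}-4U^{-24}>U^{-26}$ when $y\ne0$. ■

Now fix $\delta\in(0,1)$, take $U\ge\lceil127/\delta\rceil$ as well, and repeat every site $P=U^{\lceil127/\delta\rceil}$ times. We call the results the *amplified* alignments. Their length is $k=PU^{100}\le N^{O(1)}$, and the gaps in Lemmas 2 and 4 become at least
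$$PU^{-26}=kU^{-126}>4k^{1-\delta}.$$
For the amplified extended alignment, any tree within $k^{1-\delta}$ of the optimum therefore decides whether $G$ has an $s$-clique. For the amplified basic alignment, an estimate of $\mathrm{OPT}$ with that error does the same, by comparison with the explicit number $P\cdot C(0)$.

**Theorem 1:** Assume ETH and fix $\delta\in(0,1)$. There is a constant $\kappa$ with the following property. Let $\lambda$ be a nondecreasing, polynomial-time computable integer function with $\log_2n\le\lambda(n)\le n$ and $\lambda(2n)=O(\lambda(n))$. On alignments with $k\le2^{\kappa\lambda(n)}$, neither of the following can be done in time $2^{o(n\lambda(n))}k^{O(1)}$:

1. finding a tree $T$ with $\operatorname{cost}(T)\le\mathrm{OPT}+k^{1-\delta}$;
2. estimating $\mathrm{OPT}$ within $k^{1-\delta}$, even when an optimal tree is supplied.

In particular, neither can be done on general alignments in time $2^{o(n^2)}k^{O(1)}$.

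**Proof:** We use the usual grouping reduction from 3-colouring to Clique (see [6]). Given a graph with $\nu$ vertices, let $s$ be least with $s\lambda(s)\ge\nu$. Then $s\ge\sqrt\nu$ and $s\lambda(s)=O(\nu)$. Divide the vertices into $s$ groups of size at most $\lambda(s)$.

Let $G$ have a vertex for each assignment of three colours to a group. Join assignments to different groups if together they form a proper colouring of the union of those groups. Then $G$ has an $s$-clique exactly when the original graph is 3-colourable, and $s\le N\le s3^{\lambda(s)}\le6^{\lambda(s)}$.

The amplified alignments satisfy $s\le n=O(s+\log N)=O(s)$ and $k\le2^{\kappa\lambda(s)}\le2^{\kappa\lambda(n)}$, where $\kappa$ depends only on $\delta$. Moreover, $n\lambda(n)=O(\nu)$ and $k^{O(1)}=2^{o(\nu)}$. Either algorithm would thus decide 3-colourability in time $2^{o(\nu)}$. ■

**Remark:** Theorem 1 also holds for the symmetric model with any fixed number $r$ of states, including the Jukes–Cantor model. On binary data, replacing all other ancestral states by $0$ increases no $d_e$, as noted in [12]. In the range used above, the edge cost becomes $f(d)+d\ln(r-1)$. For $U\ge3r$ this preserves (3), the second derivative, and all comparisons between equally many changes. The proofs use nothing else about the cost except that it is nondecreasing.

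## 3 Upper Bounds and the Separations

We first show that Theorem 1 has the right exponent. The second algorithm below uses the cell-counting argument of parametric inference; see Elizalde and Woods [10].

**Lemma 5:** AML can be solved exactly in time $(nk)^{O(n)}$, and also in time $2^{O(n^2)}k^{O(1)}$.

**Proof:** Try all $n^{O(n)}$ trees. For the first bound, try all vectors $p$ with entries of the form $\min\{d/k,1/2\}$, and give each site a most likely history.

For the second, let $p_e\in(0,1/2)$ and $u_e=\ln((1-p_e)/p_e)$. A most likely history is one that minimizes $\sum_{e\in F}u_e$. The hyperplanes through the origin with normals in $\{0,\pm1\}^{2n-3}$ cut the space of vectors $u$ into $2^{O(n^2)}$ open cells. We can list a point of every cell in time $2^{O(n^2)}$ by inserting the hyperplanes one at a time and using linear programming.

Within a cell, each site has a unique minimizing history, which is the same throughout the cell. Evaluate (1) for each of the resulting families of histories. The vectors $p$ that correspond to open cells are dense in $[0,1/2]^{2n-3}$, so the best family is optimal. In both algorithms the likelihoods are rationals of polynomial length and can be compared exactly. ■

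The sum over histories in ML is smooth across the walls of these cells, and a much coarser subdivision suffices. In terms of the odds $t_e=p_e/(1-p_e)\in[0,1]$, the loss is
$$k\ln W_0(t)-\sum_{j=1}^k\ln W_j(t),\qquad W_0=\prod_e(1+t_e),\qquad W_j=\sum_F\prod_{e\in F}t_e,\tag{4}$$
where $F$ ranges over the histories of site $j$. Each $W_j$, including $W_0$, is multilinear with nonnegative coefficients.

We use Renegar's theorem [19]. The feasibility of $h$ polynomial inequalities of degree at most $D\ge2$, in $v$ real variables and with integer coefficients of at most $b$ bits, can be decided in time $(hD)^{O(v)}b^{O(1)}$.

**Lemma 6:** For $0<\varepsilon\le1/2$, a tree and rational edge probabilities whose loss is within $\varepsilon$ of the ML optimum can be found in time $(n\log(k/\varepsilon))^{O(n)}k$.

**Proof:** It suffices to achieve error $O(\varepsilon)$ on each tree, with $\varepsilon$ a power of two. Let $\eta=\varepsilon/(nk)$. Raising all odds below $\eta$ to $\eta$ increases the first term of (4) by at most $2\varepsilon$ and does not increase the others. So we may restrict each $t_e$ to $[\eta,1]$.

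Divide this range into $O(n\log(1/\eta))$ intervals whose endpoints have ratio at most $1+1/(8n)$. This gives $(n\log(k/\varepsilon))^{O(n)}$ boxes. On a box with lower corner $t^0$,
$$x_j(t):=\frac{W_j(t)}{W_j(t^0)}-1\in[0,1/2],$$
because $(1+1/(8n))^{2n}<3/2$.

Write $\ln W_j(t)=\ln W_j(t^0)+\ln(1+x_j(t))$. Approximate the first term within $\varepsilon/k$, and cut the power series of the second after $D=\lceil\log_2(k/\varepsilon)\rceil$ terms. We obtain a rational polynomial $\Phi$ of degree at most $2nD$ that is within $O(\varepsilon)$ of the loss on the box. There are at most $2^n$ distinct patterns, so once they have been counted, $\Phi$ can be written out in time $(nD)^{O(n)}$.

Using Renegar's theorem and bisection, find $\theta$ within $\varepsilon$ of the minimum of $\Phi$ such that $\Phi\le\theta$ is feasible in the box. Then halve the box repeatedly, always keeping a half in which this inequality is feasible. The partial derivatives of the loss are at most $k/\eta$ in absolute value. So after $O(n\log(1/\eta))$ halvings, any corner has loss at most $\theta+O(\varepsilon)$. Each feasibility test takes time $(nD)^{O(n)}$. Return the point with the least $\theta$ over all trees and boxes. ■

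**Theorem 2:** MP can be solved exactly, and ML within $1/k$, in time $2^{O(n\log n)}k^{O(1)}$. AML can be solved exactly in time $\min\{nk,2^n\}^{O(n)}k^{O(1)}$. Under ETH, for each fixed $\delta\in(0,1)$, AML cannot be solved within $k^{1-\delta}$ in time $2^{O(n\log n)}k^{O(1)}$, even when $k\le n^{O(\log n)}$.

**Proof:** For MP, try every tree and every history of each site. For ML, apply Lemma 6 and the inequality $(\ln k)^h\le h!\,k$, valid for every positive integer $h$. The upper bound for AML is Lemma 5. The lower bound is Theorem 1 with $\lambda(n)=\min\{n,\lceil\log_2n\rceil^2\}$. ■

This separation uses sequences of superpolynomial length. We now remove that need, and weaken the complexity assumption, by restricting the data.

**Definition 3:** Let an alignment have $S\ge1$ nonconstant sites. It is *clean* if there is a tree $T$ each of whose splits occurs at least
$$\ell=10^4n^2\,(K\ln k+S^2/k)$$
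times, where $K$ is the number of nonconstant sites that are not splits of $T$.

The splits of $T$ are then the $2n-3$ most frequent nonconstant patterns. So we can recognize a clean alignment, and find $T$, in polynomial time.

Clancy, Lyu and Roch [5] study concavity of the expected log-likelihood near the parameters that generate the data. The next lemma is a deterministic statement of a similar kind, which also locates the global optimum over all trees.

**Lemma 7:** On a clean alignment, $T$ is the unique MP tree and the unique ML tree. ML can be solved within $\varepsilon$ in time polynomial in $n$, $k$ and $\log(1/\varepsilon)$.

**Proof:** The parsimony length of $T$ is at most $S+nK$, while that of any other tree is at least $S+\ell$. This settles MP.

Let $\ell_e\ge\ell$ count the copies of split $e$ of $T$. From $S\ge\ell$ we get $S/k\le10^{-4}n^{-2}$. Let $k_\chi$ count the sites with pattern $\chi$. For a tree with edge probabilities, let $\mu_\chi$ be $k$ times the probability of $\chi$. Up to a constant depending only on the data, the loss is
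$$\sum_\chi k_\chi\ln\frac{k_\chi}{\mu_\chi}=\sum_\chi\Big(k_\chi\ln\frac{k_\chi}{\mu_\chi}-k_\chi+\mu_\chi\Big),\tag{5}$$
and each term on the right is nonnegative.

On $T$ with $p_e=\ell_e/k$, the constant pattern has $\mu\ge k-S$, and split $e$ has $\mu_e\ge\ell_e(1-S/k)$. Any other pattern has a history of at most $n/2$ pendant edges, so $k_\chi/\mu_\chi\le k^n$. Thus (5) is at most $2S^2/k+nK\ln k\le\ell/10$.

Now take an ML optimum $(T',p)$. The same bound applies to (5), and so to each term on its right side. Since $x-1-\ln x>1/10$ outside $[1/2,2]$, every split of $T$ satisfies
$$\ell_e/2\le\mu_e\le2\ell_e.$$
Each term is also at least $\mu_\chi/2-k_\chi$. Hence the nonconstant patterns have total probability at most $3S/k$.

Two leaves separated by an edge differ with probability at least the probability of that edge. So all edge probabilities are at most $3S/k$, and
$$k\Pr(\text{at least two changes})\le36n^2S^2/k\le\ell/4.$$
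Every split of $T$ must therefore have a one-change history on $T'$, which means that $T'=T$. The probability of that history is $t_e\prod_{e'}(1-p_{e'})$, and the product lies in $[1/2,1]$. It follows that
$$\ell_e/4\le kt_e\le4\ell_e\qquad\text{for all }e.\tag{6}$$

We claim that on the box (6) the loss is convex in the variables $\ln t_e$. The Hessian of $k\ln W_0$ is diagonal, with entries $kt_e/(1+t_e)^2\ge\ell/16$. The Hessian of $\ln W_j$ is the covariance matrix of the indicator vector of a history $F$ of site $j$, drawn with probability proportional to $\prod_{e\in F}t_e$. Its norm is at most its trace, and so at most $2n\Pr(F\ne F_0)$ for any fixed $F_0$.

Let $\tau=\sum_et_e\le4S/k$. The sets of two or more edges have total weight at most $e^\tau-1-\tau\le\tau^2$. Take $F_0=\emptyset$ at constant sites and $F_0=\{e\}$ at copies of split $e$. Then $\Pr(F\ne F_0)$ is at most $\tau^2$ and $\tau^2/t_e$, respectively. The Hessians of the $k$ sites thus have total norm at most
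$$2n\big(k\tau^2+8nk\tau^2+K\big)\le288n^2(S^2/k+K)<\ell/16.$$
This proves the claim.

In these variables the partial derivatives of the loss are bounded by $k$ in absolute value, and the loss can be evaluated to any precision in polynomial time by pruning [11]. The ellipsoid method minimizes such a convex function over a box in time polynomial in the input size and $\log(1/\varepsilon)$ [15]. ■

**Theorem 3:** On clean alignments, MP can be solved in polynomial time, and ML can be solved within $\varepsilon$ in time polynomial in $n$, $k$ and $\log(1/\varepsilon)$. On the same class, estimating the optimal AML cost within $k^{1-\delta}$ is NP-hard for every fixed $\delta\in(0,1)$.

**Proof:** The first statement is Lemma 7. For the second, it remains to check that the amplified basic alignment is clean. Each split of $T_0$ occurs at least $PU^{19}$ times, and at most $PU$ other sites are nonconstant. Also $n\le U$, $\ln k\le2U^2$ and $S^2/k\le PU^{-46}$. The threshold in Definition 3 is therefore at most $PU^8$. Since the construction takes polynomial time, it is a reduction from Clique. ■

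## 4 Concluding Remarks and Future Directions

Replacing the sum over ancestors by its largest term makes the likelihood formula simpler. Under ETH on long alignments, and under $\mathrm P\ne\mathrm{NP}$ on clean ones, it makes the optimization harder. The difficulty arises already when the only decisions left are between equally parsimonious histories. Two comparisons remain open here.

1. *Separate ML from MP.* Theorem 2 bounds both by $2^{O(n\log n)}k^{O(1)}$, with different constants in the exponent. We do not know whether that difference is necessary.

2. *Treat ML exactly.* Lemma 6 computes the optimum to any prescribed accuracy, but it does not decide exact ties between trees. We do not know whether this can be done in time $2^{O(n\log n)}k^{O(1)}$.
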